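\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2.3cm,right=2.3cm,top=2.5cm,bottom=2.3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\tc}{\theta_{\rm crit}}
\newcommand{\pl}{p_{\rm lost}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\Reg}{{\rm Reg}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Keeping trust: The limits of communication]{Keeping trust: The limits of communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A group of $N$ Bayesian agents repeatedly place trust in an institution that honours it with an unknown probability. The agents share a favourable Beta prior, a reward $r$ and a cost $c$. Each remembers her own experiences and may quit for good. Meylahn, den Boer and Mandjes compared two ways for such agents to communicate and found that the less informative one is sometimes better. We ask what the best way is, among all protocols fixed in advance and run on truthfully reported experiences.

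\noindent
We show that the least attainable probability of an agent abandoning a trustworthy institution, averaged over the prior, is
\[
\exp\big(-\gamma\sqrt N+O(\log N)\big),
\]
where $\gamma=1$ if $c\le r$ and $\gamma^2=2cr\log(c/r)/(c^2-r^2)$ if $c>r$. This holds for myopic agents and for agents with any fixed discount factor below one. For myopic agents, sharing all experiences gives only order $N^{-1/2}$, and observing actions gives a probability that does not tend to zero.

\noindent
The optimal rate is attained by a single public alarm, triggered by a closed-form inequality. Under it, myopic agents leave any fixed untrustworthy institution after $1+o(1)$ rounds on average. A second alarm is optimal for myopic agents up to a factor $NT$, for all group sizes $N$, horizons $T$ and trustworthy institutions simultaneously.

\medskip\noindent
{\sc Keywords.} institutional trust, social learning, information design, irreversible exit, one-armed bandit
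\end{abstract}
\maketitle

\section{Introduction}

This paper is about how far communication can protect people from losing trust in an institution that deserves it. A good health service or a sound bank will still let some of its users down several times in a row. Such a user may reasonably leave, and after leaving she collects no experiences that could change her mind. Her peers together know much more than she does, so one expects that hearing from them helps.

Meylahn, den Boer and Mandjes~\cite{MBM} model this situation as a Bayesian learning problem with irreversible quitting. They analyse a single agent, and simulate a pair of agents who either disclose their experiences (\emph{observable rewards}, OR) or only see whether the other still places trust (\emph{observable actions}, OA). Neither form of communication turns out to dominate: for some parameters a trustworthy institution is abandoned less often under OA than under OR. They close by asking what happens with more than two agents, whether the computations can be made scalable, and what a news outlet would change.

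If full disclosure is not the best form of communication, it is natural to ask what is, and how well the best form performs. The question is not one of statistics alone. A group that could be ordered to keep trusting would eventually learn the truth. Our agents cannot be ordered. They know how their messages are produced, and they weigh these against what happened to them personally. We determine the cost of this constraint, up to a factor polynomial in the size of the group.

\subsection{Related literature}
Two lines of work bear on the question. One takes the form of communication as given, and the other designs it. Table~\ref{tab:lit} places our model between them.

\begin{table}[htb]
\centering
\begin{tabular}{l|lll}
Paper & Agents & Quitting & Communication\\
\hline
Bala and Goyal~\cite{BG} & long-lived & reversible & given\\
Rosenberg \textit{et al.}~\cite{RSV} & long-lived & irreversible & given\\
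Meylahn \textit{et al.}~\cite{MBM} & long-lived & irreversible & given\\
Kremer \textit{et al.}~\cite{KMP} & act once & -- & designed\\
Koh and Li~\cite{KL} & act once & -- & designed\\
This paper & long-lived & irreversible & designed\\
\hline
\end{tabular}
\medskip
\caption{Selected models of learning from the experiences of others.}\label{tab:lit}
\end{table}

\subsubsection{Social learning and trust}
Buskens~\cite{Bus} studies how an exchange of information between two trusters affects trust in a strategic trustee. Bala and Goyal~\cite{BG} consider myopic agents who see the outcomes of their neighbours. Banihashem \textit{et al.}~\cite{BHSS,BCS} show that, with a fully public history, self-interested agents typically give up on the best option with positive probability. Irreversible exit with private payoffs is analysed by Rosenberg \textit{et al.}~\cite{RSV} and by Murto and V\"alim\"aki~\cite{MV}. For bandits in which one success settles the matter, Heidhues \textit{et al.}~\cite{HRS} and Renault \textit{et al.}~\cite{RenSV} show that keeping payoffs private can increase experimentation.

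\subsubsection{Information design}
Kamenica and Gentzkow~\cite{KG} show how a sender can steer a Bayesian receiver by pooling mildly bad news with good news. Ely~\cite{Ely} studies the design of alerts over time, and Guo and Shmaya~\cite{GS} treat a receiver who has private information. Kremer \textit{et al.}~\cite{KMP} and Che and H\"orner~\cite{CH} use such ideas to make a stream of agents explore, and Koh and Li~\cite{KL} recently compared full transparency with arbitrary information policies. In these three models each agent acts once. Chakarov \textit{et al.}~\cite{CCS} give the agents outside information. Ben-Porat \textit{et al.}~\cite{BP} let users leave for good, but according to an exogenous rule.

\subsubsection{Relevance and perspective}
A truster accumulates private evidence without bound, and she has to be convinced in every round, because one failure to convince her is final. We know of no earlier determination of the best attainable performance in this setting. The pooling of bad news with good news is taken from~\cite{KG}. Our lower bound uses the Neyman--Pearson argument, and Lemma~\ref{lem:product} is a beta-binomial analogue of the bounds of Birnbaum~\cite{Bir} and Sampford~\cite{Sam} on Mills' ratio.

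\subsection{Contribution}
We work in the model of~\cite{MBM} with $N$ identical agents. We allow any protocol that is fixed in advance and fed with true experiences.

Our main result, Theorem~\ref{thm:main}, states that the least attainable probability of abandoning a trustworthy institution, averaged over the prior, is $\exp(-\gamma\sqrt N+O(\log N))$ with an explicit $\gamma$. The lower bound covers every network, every mediator and every system of private or random messages. It does not need myopia, as the constant $\gamma$ is the same for every fixed discount factor below one. For myopic agents OR and OA are far from this limit: they give order $N^{-1/2}$ and order $1$, respectively.

The limit is attained by a protocol that sends one public message in its lifetime and takes $O(N)$ arithmetic operations per round. We also show that one protocol is nearly optimal for myopic agents at all trustworthy institutions at once, for every $N\ge2$ (Theorem~\ref{thm:exact}). Finally, the smallest group in which myopic agents can have bounded regret over $T$ rounds has size $(1+o(1))(\log T)^2/\gamma^2$ (Corollary~\ref{cor:regret}).

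\subsection{Organisation of paper}
The model and the two benchmarks are in \S\ref{sec:model}. In \S\ref{sec:one} we find how much bad news can be kept from one agent in one round. In \S\ref{sec:group} we turn this into protocols for a group, and \S\ref{sec:results} contains the main results. We discuss them in \S\ref{sec:disc}. The proofs are in Appendix~\ref{app}.

\section{Model for a group of agents}\label{sec:model}
There are $N\ge2$ agents and one institution with \emph{trustworthiness} $\vartheta$. Given $\vartheta$, the outcomes $X_{i,t}\in\{0,1\}$, for agents $i=1,\dots,N$ and rounds $t\ge1$, are independent with mean $\vartheta$. An agent $i$ who places trust in round $t$ sees $X_{i,t}$. She gains $r>0$ if it equals $1$ (trust is honoured) and loses $c>0$ otherwise. Her expected gain is therefore $(c+r)(\vartheta-\tc)$, where we write
\[
\tc:=\frac{c}{c+r},\qquad \sigma^2:=\tc(1-\tc).
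\]
The institution is \emph{trustworthy} if $\vartheta\ge\tc$. Under $\PP$ the variable $\vartheta$ follows the common prior, which is ${\rm Beta}(\alpha,\beta)$ with $\alpha,\beta\ge1$. We write $\PP_\theta$ for the law given $\vartheta=\theta$. The prior is assumed to be favourable, in the sense that
\[
\omega:=\alpha-\tc(\alpha+\beta)\ge0 .
\]

A \emph{protocol} gives each agent a message after each round $t$. The message is an arbitrary measurable function of all outcomes up to round $t$ and of a random seed independent of $\vartheta$ and the outcomes. The protocol is commonly known. Let $\mathcal F_{i,t}$ be generated by the outcomes and messages of agent $i$ up to round $t$; her private coin flips count as messages. She places trust in rounds $1,\dots,\tau_i$ and never again, where $\tau_i$ is a stopping time for $(\mathcal F_{i,t})_{t\ge0}$.

Once strategies are fixed, actions are themselves functions of outcomes and the seed. Hence OA, OR and their versions on any network are protocols. The definition even allows messages to depend on outcomes that nobody observed. This only strengthens our lower bounds, and the protocols we construct do not use it.

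As in~\cite{MBM}, an agent is \emph{myopic} if
\[
\tau_i=\inf\{t\ge0:\EE[\vartheta\mid\mathcal F_{i,t}]<\tc\}.
\]
We also consider agents who maximise their expected gains discounted by a factor $\delta\in[0,1)$. Such an agent can always secure zero by quitting. In any Nash equilibrium she therefore satisfies the \emph{participation condition}
\begin{equation}\label{eq:part}
\EE\Big[\sum_{j\ge0}\delta^{j}(\vartheta-\tc)\one\{\tau_i>t+j\}\,\Big|\,\mathcal F_{i,t}\Big]\ge0\qquad\text{for all }t\ge0,
\end{equation}
with $0^0=1$. A myopic agent satisfies \eqref{eq:part} for every $\delta$, since each term has nonnegative conditional mean.

\subsection{Quantities of interest}
For a given trustworthiness $\theta$ we study the quitting probability $\PP_\theta(\tau_i<\infty)$ and, when $\theta<\tc$, the expected time $\EE_\theta[\tau_i]$ until quitting. The overall probability that agent $i$ loses deserved trust is
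\[
\pl:=\PP(\vartheta\ge\tc,\ \tau_i<\infty).
\]
Her regret over $T$ rounds, relative to knowing $\vartheta$ and in units of $c+r$, is
\[
\Reg(T):=\EE\big[(\vartheta-\tc)^+(T-\tau_i)^++(\tc-\vartheta)^+\min\{\tau_i,T\}\big].
\]
Throughout, $C$ is a positive constant that may change from line to line. Unless stated otherwise, it and the constants in $O(\cdot)$ depend only on $c,r,\alpha,\beta$ and $\delta$.

\subsection{Two benchmarks}
Let $k:=\lfloor\omega/\tc\rfloor+1$. This is the number of initial abuses that makes a lone myopic agent quit.

\begin{lemma}[Observable actions and observable rewards]\label{lem:bench}
Let the agents be myopic.
\begin{enumerate}
\item[(a)] If each agent sees only the past actions of her neighbours, in any network, then $\PP_\theta(\tau_i\le k)\ge(1-\theta)^k$. Hence $\pl\ge1/C$ and $\Reg(T)\ge(T-k)/C$.
\item[(b)] If all outcomes are disclosed to all agents, then for large $N$ we have $N^{-1/2}/C\le\pl\le CN^{-1/2}$ and $\Reg(T)\ge(T-1)/(CN)$.
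\end{enumerate}
\end{lemma}

The two fail for opposite reasons. Under OA the first unlucky agents leave before any news reaches them. Under OR the whole group leaves as soon as its joint record is slightly unfavourable.

\section{Reassuring one agent}\label{sec:one}

\subsection{Model re-interpretation}
Consider an agent whose own record $x\in\{0,1\}^t$ contains $s$ ones. On this record alone her belief is ${\rm Beta}(a,b)$, with $a=\alpha+s$ and $b=\beta+t-s$. Put $\nu=a+b$. Suppose that an adviser has seen $n\ge1$ further outcomes, with sum $Y$. We define the agent's \emph{own deficit} and the \emph{pooled deficit} by
\[
D:=\tc\nu-a,\qquad d(y):=\tc(\nu+n)-a-y .
\]
Then
\[
\EE[\vartheta-\tc\mid x]=-\frac{D}{\nu},\qquad \EE[\vartheta-\tc\mid x,Y=y]=-\frac{d(y)}{\nu+n}.
\]
Up to a shift and a scaling, $D$ is the random walk used in~\cite{MBM}. Left alone, a myopic agent quits when $D>0$. Told everything, she quits when $d(Y)>0$.

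The adviser may instead say only whether $Y$ has reached a certain level. To allow fractional levels, let $U$ be an independent uniform variable on $[0,1)$, and put
\[
\Gamma(z):=\EE\big[(\vartheta-\tc)\one\{Y+U\ge z\}\mid x\big],\qquad z\in[0,n+1].
\]
We call the level $z$ \emph{reassuring} if $\Gamma(z)\ge0$. A myopic agent who hears only that such a level was reached keeps placing trust.

\subsection{Results}

\begin{lemma}[The lowest reassuring level]\label{lem:level}
The reassuring levels form an interval $[z^*,n+1]$. Every $z<z^*$ has $d(\lfloor z\rfloor)>0$. For fixed $t$ and $n$, the level $z^*$ is nonincreasing in $s$.
\end{lemma}

The next lemma shows that the adviser gains nothing from more elaborate messages, whichever trustworthy institution she has in mind.

\begin{lemma}[Levels are the best messages]\label{lem:NP}
Let $\theta\in[\tc,1)$, and let $z\in[0,n+1)$ satisfy $d(\lfloor z\rfloor)>0$. Let $A$ be an event determined by $x$, the $n$ further outcomes and an independent seed. If $\PP_\theta(A\mid x)\ge\PP_\theta(Y+U\ge z)$, then
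\[
\EE\big[(\vartheta-\tc)\one_A\mid x\big]\le\Gamma(z).
\]
\end{lemma}

It remains to locate $z^*$. Up to correction terms, it lies where the product of the two deficits equals $\sigma^2n$.

\begin{lemma}[Product rule]\label{lem:product}
Let $y\in\{0,\dots,n\}$ and suppose that $d:=d(y)>0$.
\begin{enumerate}
\item[(a)] If $D\ge1$, $d\ge1$ and $(D-1)(d-1)>\sigma^2n$, then $\Gamma(y)\le-\PP(Y\ge y\mid x)/(\nu+n)$.
\item[(b)] If $D^+(d+1)+\dfrac{\nu+1}{\nu+n}(d+1)^2\le\sigma^2n$, then $y$ is reassuring.
\end{enumerate}
\end{lemma}

\section{Reassuring a group}\label{sec:group}

\subsection{Alarms}
Let $S_{i,t}$ be the sum of the first $t$ outcomes of agent $i$. Put $M_t=\sum_iS_{i,t}$ and $Y_{i,t}=M_t-S_{i,t}$. We apply \S\ref{sec:one} with $n=(N-1)t$. The deficits after round $t$ are then
\[
D_{i,t}=\tc t-S_{i,t}-\omega,\qquad d_t=\tc Nt-M_t-\omega .
\]
An \emph{alarm} is given by levels $z_t(s)\in[0,(N-1)t+1]$, for $t\ge1$ and $0\le s\le t$, with three properties:
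\begin{enumerate}
\item[(A1)] $z_t(s)$ is nonincreasing in $s$;
\item[(A2)] $z_t(s)$ is reassuring for an agent with $s$ ones in $t$ rounds;
\item[(A3)] for that agent, every integer $y$ with $0\le y<z_t(s)$ has $d(y)>0$.
\end{enumerate}
With independent uniform variables $U_{i,t}$, hidden from the agents, the alarm rings at
\[
\zeta:=\inf\{t\ge1:\ Y_{i,t}+U_{i,t}<z_t(S_{i,t})\text{ for some }i\}.
\]
All agents hear it ring, and nothing else is ever announced.

Silence tells an agent more than that her own level was reached in the current round. It tells her that every level of every agent was reached in every round so far. The next lemma shows that this additional information never works against trust.

\begin{lemma}[The alarm is obeyed]\label{lem:obey}
Under any alarm, all myopic agents quit exactly at $\zeta$, and $d_\zeta>0$ whenever $\zeta<\infty$. For agents with discount factor $\delta\in[0,1)$ there is a Nash equilibrium in which $\tau_i\ge\zeta$ for all $i$.
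\end{lemma}

In particular, myopic agents never quit earlier under an alarm than under OR. Since they act unanimously, they learn nothing more if they can also watch one another.

\subsection{The exact alarm}
The \emph{exact alarm} takes $z_t(s)$ to be the lowest reassuring level. It satisfies (A1)--(A3) by Lemma~\ref{lem:level}. We denote its ringing time by $\zeta^*$.

\begin{example}[The first round with ten agents]
Let $N=10$, $c=r$ and $\alpha=\beta=1$. An agent whose trust was honoured in round one needs no reassurance. For an agent whose trust was abused, $\PP(Y=y\mid x)=(10-y)/55$ and $d(y)=5-y$ for $0\le y\le9$. Since $\sum_{y=3}^9(10-y)(y-5)=0$, her lowest reassuring level is $3$. The exact alarm thus rings after round one precisely when $M_1\le2$, whereas under OR everybody quits when $M_1\le4$. For $\vartheta=0.6$, a myopic agent quits after round one with probability $0.4$ under OA, about $0.166$ under OR, and about $0.012$ under the alarm.\hfill$\clubsuit$
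\end{example}

\subsection{The product alarm}
The \emph{product alarm} rings in the first round $t$ in which $d_t>0$ and
\begin{equation}\label{eq:alarm}
(d_t+1)\max_iD_{i,t}^++\frac{\alpha+\beta+t+1}{\alpha+\beta+Nt}(d_t+1)^2>\sigma^2(N-1)t
\qquad\text{or}\qquad d_t\ge N^{3/4}\sqrt t .
\end{equation}
The first condition comes from the product rule. The second speeds up the exit from untrustworthy institutions.

This rule is an alarm in the sense above. Replace the maximum by the term of a single agent $i$. The resulting condition remains true when $S_{i,t}$ or $Y_{i,t}$ is lowered. It therefore reads $Y_{i,t}<z_t(S_{i,t})$, with integer levels that satisfy (A1) and (A3). Each level $z$ either equals $(N-1)t+1$, or has $d(z)\le0$, or meets the hypothesis of Lemma~\ref{lem:product}(b). In all three cases it is reassuring, which is (A2). As the levels are integers, the variables $U_{i,t}$ play no role.

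\begin{remark}[No intermediary is needed]
In each round the product alarm computes one bit from $(S_{1,t},\dots,S_{N,t})$. By the theorem of Ben-Or, Goldwasser and Wigderson~\cite{BGW}, $N\ge3$ parties who have private pairwise channels and follow their instructions can compute any function of finite inputs in such a way that no single party learns more than its own input and the output. Under those assumptions the agents can run the alarm among themselves.
\end{remark}

\section{The limits of communication}\label{sec:results}

\subsection{The probability of quitting}
One might expect the best protocol to depend on the trustworthiness at which it is evaluated. Our first theorem shows that it hardly does.

\begin{theorem}[One protocol for all trustworthy institutions]\label{thm:exact}
Let $N\ge2$, and let $\tau_i$ be the quitting time of a myopic agent under any protocol. For all $\theta\in[\tc,1)$ and all $T\ge1$,
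\[
\PP_\theta(\zeta^*\le T)\le NT\;\PP_\theta(\tau_i\le T).
\]
Moreover, for each $\theta\in(\tc,1)$ there is a constant $C(\theta)$, independent of $N$ and of the protocol, such that
\[
\PP_\theta(\zeta^*<\infty)\le C(\theta)\,N\;\PP_\theta(\tau_i<\infty).
\]
\end{theorem}

For fixed $\theta>\tc$ the probability $\PP_\theta(\zeta^*<\infty)$ is exponentially small in $N$, by \eqref{eq:tail} below. So the exact alarm has the best exponential rate at all such $\theta$ simultaneously.

\subsection{The probability of losing deserved trust}
For the overall probability $\pl$, the difficult institutions are those that are only just trustworthy. Define
\[
\gamma:=\begin{cases}1,&c\le r,\\[1mm] \sqrt{\dfrac{2cr\log(c/r)}{c^2-r^2}},&c>r.\end{cases}
\]
In the second case $\gamma^2=\lambda/\sinh\lambda$ with $\lambda=\log(c/r)$. Thus $0<\gamma\le1$ always.

\begin{theorem}[The limit of communication]\label{thm:main}
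Fix $c,r>0$, parameters $\alpha,\beta\ge1$ with $\omega\ge0$, and $\delta\in[0,1)$. The following hold for all sufficiently large $N$.
\begin{enumerate}
\item[(a)] Under every protocol, every agent who satisfies the participation condition \eqref{eq:part} has
\[
\pl\ge N^{-C}e^{-\gamma\sqrt N}.
\]
\item[(b)] The ringing time $\zeta$ of the product alarm satisfies
\[
\PP(\vartheta\ge\tc,\ \zeta<\infty)\le CN^3e^{-\gamma\sqrt N}
\]
and, for every $\theta<\tc$,
\[
\EE_\theta[\zeta]\le1+\frac{18}{(\tc-\theta)^2\sqrt N}.
\]
\end{enumerate}
Consequently the infimum of $\pl$ over all protocols is $\exp(-\gamma\sqrt N+O(\log N))$ for myopic agents. The same is true of the infimum over all protocols and Nash equilibria for agents with discount factor $\delta$.
\end{theorem}

Part (a) assumes nothing about the other agents. It holds even if they keep placing trust forever, solely to inform the agent in question.

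The idea behind the square root is as follows. At $\vartheta=\tc$, let one agent be $\xi$ standard deviations below the mean, and the rest of the group $\eta$ standard deviations. By the product rule she cannot be kept once $\xi\eta$ exceeds roughly $\sqrt N$. In the Gaussian approximation this coincidence has probability about $\exp(-(\xi^2+\eta^2)/2)$, which is largest for $\xi=\eta=N^{1/4}$. This gives $e^{-\sqrt N}$.

When $c>r$, abuses are the rarer outcome, and a run of them is more likely than the Gaussian approximation suggests. The cheapest route to quitting is then a spell of order $\sqrt N$ rounds in which one agent sees the frequencies of honour and abuse interchanged. This is the source of $\gamma<1$.

\subsection{The size of the group}
Theorem~\ref{thm:main} also tells how many peers an agent needs.

\begin{corollary}[Threshold for bounded regret]\label{cor:regret}
Let the agents be myopic, fix $\rho>0$, and let $N=\lceil(\rho\log T)^2\rceil$ with $T\to\infty$. If $\rho>1/\gamma$, the product alarm has $\Reg(T)=O(1)$. If $\rho<1/\gamma$, the infimum of $\Reg(T)$ over all protocols is $T^{1-\gamma\rho+o(1)}$.
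\end{corollary}

The lower bound also applies to smaller groups, because a protocol may ignore some of the agents. By Lemma~\ref{lem:bench}, bounded regret under OR requires at least order $T$ agents, and under OA no number of agents suffices.

\section{Discussion}\label{sec:disc}

\subsection{General conclusions}
For a large group of myopic agents, the choice of protocol decides whether deserved trust is lost with probability of order $1$, of order $N^{-1/2}$, or about $e^{-\gamma\sqrt N}$. No protocol improves the last exponent. Reaching it does not require a long stay with an institution that is clearly untrustworthy. The protocol that reaches it needs only two statistics: the total record of the group and the record of its least fortunate member.

\subsection{Reflection and context}
In the simulations of~\cite{MBM}, less information lowered the quitting probability slightly and at a few parameter values, and the effect was attributed in part to the timing of messages. Our results show that withholding information has a systematic benefit, and that the ratio between the probabilities $\pl$ under full disclosure and under the best protocol grows faster than any power of $N$. A message that is informative enough to keep the unluckiest agent, and no more, buys the group time to learn. The same unluckiest agent sets the limit, since her own memory bounds what can be kept from her.

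\subsection{Future work}
We have not identified the polynomial factor in Theorem~\ref{thm:main}, and for small groups Theorem~\ref{thm:exact} is the more informative result. The discount factor is held fixed, and it is open how quickly it must approach one for the exponent to change. As in the OR model, experiences are reported truthfully; agents who misreport in order to obtain a more informative alarm would add a further constraint. Finally, our lower bound holds on every network, while our alarms use the records of the whole group. We do not know how close one can come to the limit when messages travel only one edge per round.

\begin{thebibliography}{99}
\bibitem{MBM} B.~V. Meylahn, A.~V. den Boer, and M.~Mandjes, ``Trusting: Alone and together,'' arXiv:2303.01921, 2023.
\bibitem{BG} V.~Bala and S.~Goyal, ``Learning from neighbours,'' \emph{Review of Economic Studies}, vol.~65, 1998.
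\bibitem{RSV} D.~Rosenberg, E.~Solan, and N.~Vieille, ``Social learning in one-arm bandit problems,'' \emph{Econometrica}, vol.~75, 2007.
\bibitem{KMP} I.~Kremer, Y.~Mansour, and M.~Perry, ``Implementing the `wisdom of the crowd','' \emph{Journal of Political Economy}, vol.~122, 2014.
\bibitem{KL} A.~Koh and R.~Li, ``Balanced social learning,'' arXiv:2610.25814, 2026.
\bibitem{Bus} V.~Buskens, ``Trust in triads: Effects of exit, control, and learning,'' \emph{Games and Economic Behavior}, vol.~42, 2003.
\bibitem{BHSS} K.~Banihashem, M.~Hajiaghayi, S.~Shin, and A.~Slivkins, ``Bandit social learning under myopic behavior,'' in \emph{Advances in Neural Information Processing Systems}, 2023.
\bibitem{BCS} K.~Banihashem, N.~Collina, and A.~Slivkins, ``Bandit social learning with exploration episodes,'' arXiv:2602.05835, 2026.
\bibitem{MV} P.~Murto and J.~V\"alim\"aki, ``Learning and information aggregation in an exit game,'' \emph{Review of Economic Studies}, vol.~78, 2011.
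\bibitem{HRS} P.~Heidhues, S.~Rady, and P.~Strack, ``Strategic experimentation with private payoffs,'' \emph{Journal of Economic Theory}, vol.~159, 2015.
\bibitem{RenSV} J.~Renault, E.~Solan, and N.~Vieille, ``Strategic experimentation with private payoffs,'' arXiv:2512.06180, 2025.
\bibitem{KG} E.~Kamenica and M.~Gentzkow, ``Bayesian persuasion,'' \emph{American Economic Review}, vol.~101, 2011.
\bibitem{Ely} J.~C. Ely, ``Beeps,'' \emph{American Economic Review}, vol.~107, 2017.
\bibitem{GS} Y.~Guo and E.~Shmaya, ``The interval structure of optimal disclosure,'' \emph{Econometrica}, vol.~87, 2019.
\bibitem{CH} Y.-K. Che and J.~H\"orner, ``Recommender systems as mechanisms for social learning,'' \emph{Quarterly Journal of Economics}, vol.~133, 2018.
\bibitem{CCS} D.~Chakarov, L.~Cohen, and N.~Srebro, ``On incentivized exploration beyond Bayesianism and full-information,'' arXiv:2607.18300, 2026.
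\bibitem{BP} O.~Ben-Porat, L.~Cohen, L.~Leqi, Z.~C. Lipton, and Y.~Mansour, ``Modeling attrition in recommender systems with departing bandits,'' arXiv:2203.13423, 2022.
\bibitem{Bir} Z.~W. Birnbaum, ``An inequality for Mill's ratio,'' \emph{Annals of Mathematical Statistics}, vol.~13, 1942.
\bibitem{Sam} M.~R. Sampford, ``Some inequalities on Mill's ratio and related functions,'' \emph{Annals of Mathematical Statistics}, vol.~24, 1953.
\bibitem{BGW} M.~Ben-Or, S.~Goldwasser, and A.~Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{Proceedings of the 20th ACM Symposium on Theory of Computing}, 1988.
\bibitem{Hoe} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, 1963.
\bibitem{Fre} D.~A. Freedman, ``On tail probabilities for martingales,'' \emph{Annals of Probability}, vol.~3, 1975.
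\end{thebibliography}

\appendix
\section{Proofs of results}\label{app}

We use four standard bounds. Let $B_j$ be the sum of the first $j$ terms of an i.i.d.\ Bernoulli$(\theta)$ sequence, with $\theta\ge\tc$. For $m\ge1$ put $H_m=m^{-1/2}\max_{0\le j\le m}(\tc j-B_j)$. For all $u\ge0$,
\begin{align}
\PP_\theta(H_m\ge u)&\le\exp\Big(-\frac{\gamma^2u^2}{2\sigma^2}\Big)\le e^{-2u^2},\label{eq:hoef}\\
\PP_\theta(H_m\ge u)&\le\exp\Big(-\frac{u^2}{2\sigma^2+2u/\sqrt m}\Big).\label{eq:freed}
\end{align}
By monotone coupling it suffices to consider $\theta=\tc$. Then \eqref{eq:freed} is Freedman's inequality~\cite{Fre}. The bound \eqref{eq:hoef} is Theorem~1 of Hoeffding~\cite{Hoe}, in the maximal form given by Doob's inequality. It is applied to the indicators of abuse, which have mean $p=1-\tc$. Hoeffding's exponent is $g(p)u^2$, where $g(p)=\log((1-p)/p)/(1-2p)$ for $p<1/2$ and $g(p)=1/(2p(1-p))$ for $p\ge1/2$. In both cases $g(p)=\gamma^2/(2\sigma^2)\ge2$.

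Next, $d_t>0$ implies $M_t<\tc Nt$. For $\theta=\tc+\varepsilon>\tc$ and an integer $T\ge0$, Hoeffding's inequality therefore gives
\begin{equation}\label{eq:tail}
\PP_\theta(d_t>0\text{ for some }t>T)\le\sum_{t>T}e^{-2Nt\varepsilon^2}\le\frac{e^{-2NT\varepsilon^2}}{2N\varepsilon^2}.
\end{equation}
Finally, write $\KL(p)$ for the relative entropy of Bernoulli$(p)$ with respect to Bernoulli$(\tc)$. Then
\begin{equation}\label{eq:types}
\PP_{\tc}(B_m=j)\ge\frac{e^{-m\KL(j/m)}}{m+1},\qquad \KL(\tc-h)=\frac{h^2}{2\sigma^2}\big(1+O(h)\big)\quad\text{as }h\downarrow0.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:bench} (Observable actions and observable rewards)}
\begin{proof}
(a) For $t<k$ we have $D_{i,t}\le\tc t-\omega\le0$. By induction, all agents place trust in rounds $1,\dots,k$ whatever the outcomes, so these actions carry no information. An agent with $k$ abuses has $D_{i,k}>0$ and quits. Integrating over the prior gives the bounds on $\pl$ and the regret.

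(b) Here $\tau_i=\inf\{t:d_t>0\}$. By \eqref{eq:tail} with $T=0$, the quitting probability at $\tc+\varepsilon$ is at most $\min\{1,1/(2N\varepsilon^2)\}$. The prior density is bounded, so $\pl\le CN^{-1/2}$. By monotonicity and the central limit theorem, $\PP_\theta(d_1>0)\ge1/C$ for all $\theta\le\tc+N^{-1/2}$ and large $N$. Integrating over $[\tc,\tc+N^{-1/2}]$ gives both lower bounds.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:level} (The lowest reassuring level)}
Here and below, $\pi_s$ is the ${\rm Beta}(a,b)$ law and $f_u$ is the mass function of ${\rm Bin}(n,u)$. We put
\[
w(y):=\int(u-\tc)f_u(y)\,\pi_s({\rm d}u)=-\frac{\PP(Y=y\mid x)\,d(y)}{\nu+n},\qquad g_z(y):=\PP(y+U\ge z).
\]
Thus $\Gamma(z)=\sum_yg_z(y)w(y)$.

\begin{proof}
The function $\Gamma$ is continuous, has slope $-w(y)$ on $(y,y+1)$, and vanishes at $n+1$. Let $y_1$ be the least $y\in\{0,\dots,n\}$ with $d(y)\le0$, or $n+1$ if there is none. Then $\Gamma$ increases on $[0,y_1]$. On $[y_1,n+1]$ it is nonincreasing, and hence nonnegative. So $\{\Gamma\ge0\}=[z^*,n+1]$ with $z^*\le y_1$, which proves the first two claims.

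The law $\pi_{s+1}({\rm d}u)$ is proportional to $\frac{u}{1-u}\pi_s({\rm d}u)$, and
\[
(u-\tc)\frac{u}{1-u}\ge(u-\tc)\frac{\tc}{1-\tc}\qquad\text{for all }u\in(0,1).
\]
Multiply this by $\PP_u(Y+U\ge z)$ and integrate against $\pi_s$. It follows that a level which is reassuring for $s$ is reassuring for $s+1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:NP} (Levels are the best messages)}
\begin{proof}
Given $x$ and $Y=y$, the $n$ further outcomes are uniform among the vectors with sum $y$, whatever the value of $\vartheta$. So $g(y):=\PP(A\mid x,Y=y)$ satisfies
\[
\PP_\theta(A\mid x)=\sum_yg(y)f_\theta(y),\qquad \EE[(\vartheta-\tc)\one_A\mid x]=\sum_yg(y)w(y).
\]
For each $u$, the function $y\mapsto(u-\tc)f_u(y)/f_{\tc}(y)$ is nondecreasing. Hence $w/f_{\tc}$ is nondecreasing. As $\theta\ge\tc$, the ratio $f_{\tc}/f_\theta$ is positive and nonincreasing. Their product $\psi:=w/f_\theta$ is therefore nondecreasing on the initial segment where $w<0$, and it is nonnegative beyond that segment.

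Let $y_0=\lfloor z\rfloor$, so that $\psi(y_0)<0$. For $y<y_0$ we have $g_z(y)=0$ and $\psi(y)\le\psi(y_0)$. For $y>y_0$ we have $g_z(y)=1$ and $\psi(y)\ge\psi(y_0)$. Thus $(g_z(y)-g(y))(\psi(y)-\psi(y_0))\ge0$ for every $y$. Summing against $f_\theta$ gives
\[
\Gamma(z)-\sum_yg(y)w(y)\ge\psi(y_0)\big(\PP_\theta(Y+U\ge z)-\PP_\theta(A\mid x)\big)\ge0.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:product} (Product rule)}
\begin{proof}
Let $Z$ have the law of $Y-y$ given $x$ and $Y\ge y$, and put $\mu=\EE Z$. Then
\begin{equation}\label{eq:Gmu}
\Gamma(y)=\PP(Y\ge y\mid x)\,\frac{\mu-d}{\nu+n}.
\end{equation}
The beta-binomial probabilities $P(j)=\PP(Y=j\mid x)$ satisfy
\begin{equation}\label{eq:rec}
P(j)(n-j)(a+j)=P(j+1)(j+1)(b+n-j-1),\qquad0\le j<n.
\end{equation}
Multiplying by $j+1-y$ and summing over $y\le j<n$ gives
\[
\sum_{j=y}^nP(j)(n-j)(a+j)(j+1-y)=\sum_{j=y}^nP(j)\,j(b+n-j)(j-y).
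\]
Since $(n-j)(a+j)-j(b+n-j)=na-\nu j$, this says that $\EE Q(Z)=0$, where
\[
Q(v):=\big(\nu(y+v)-na\big)v-(n-y-v)(a+y+v).
\]
The polynomial $Q$ is quadratic with leading coefficient $\nu+1$, and $Q(0)\le0$. Hence
\begin{equation}\label{eq:Qmu}
Q(\mu)+(\nu+1){\rm Var}\,Z=0 .
\end{equation}
From $y+d=\tc n+D$ and $a=\tc\nu-D$ we obtain
\begin{equation}\label{eq:ids}
\nu(y+d)-na=(\nu+n)D,\quad n-y-d=(1-\tc)n-D,\quad a+y+d=\tc(\nu+n).
\end{equation}

(a) By \eqref{eq:Qmu} and convexity, $Q\le0$ on $[0,\mu]$. Using \eqref{eq:ids}, together with $D,d\ge1$ and $\tc(\nu+n)-1=a+y+d-1>0$, we find
\begin{align*}
Q(d-1)&=\big((\nu+n)D-\nu\big)(d-1)-\big((1-\tc)n-D+1\big)\big(\tc(\nu+n)-1\big)\\
&\ge(\nu+n)\big[(D-1)(d-1)-\sigma^2n\big]>0 .
\end{align*}
So $\mu<d-1$, and \eqref{eq:Gmu} gives the claim.

(b) By \eqref{eq:rec},
\[
\frac{P(j+1)}{P(j)}=\frac{1+(a-1)/(j+1)}{1+(b-1)/(n-j)},
\]
which is nonincreasing in $j$ because $a,b\ge1$. For each $l\ge1$ in the range of $Z$, the law of $Z-l$ given $Z\ge l$ is thus below that of $Z$ in the likelihood ratio order. It follows that $\EE(Z-l)^+\le\mu\,\PP(Z\ge l)$. Summing over $l\ge1$ gives $\EE[Z(Z-1)]/2\le\mu^2$, that is, ${\rm Var}\,Z\le\mu(\mu+1)$. By \eqref{eq:Qmu}, the convex function $\tilde Q(v):=Q(v)+(\nu+1)v(v+1)$ therefore has $\tilde Q(\mu)\ge0$.

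On the other hand, \eqref{eq:ids} and the hypothesis give
\[
\frac{\tilde Q(d)}{\nu+n}=D(d+\tc)-\sigma^2n+\frac{\nu+1}{\nu+n}\,d(d+1)<0 .
\]
This excludes $y=n$, since in that case $Q(v)=(nb+\nu v)v+v(a+n+v)>0$ for all $v>0$. Hence $\tilde Q(0)=-(n-y)(a+y)<0$, and by convexity $\tilde Q<0$ on $[0,d]$. So $\mu>d$, and $\Gamma(y)>0$ by \eqref{eq:Gmu}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:obey} (The alarm is obeyed)}
\begin{proof}
Fix an agent $i$, a round $t\ge1$ and her record $x$ with $s$ ones. Put $z=z_t(s)$. Given $x$, we have $\{\zeta>t\}=\{Y_{i,t}+U_{i,t}\ge z\}\cap E$, where $E$ is the intersection of the events
\[
\{Y_{j,t'}+U_{j,t'}\ge z_{t'}(S_{j,t'})\},\qquad t'\le t,\ (j,t')\ne(i,t).
\]
The event $E$ does not involve $U_{i,t}$. By (A1) it is preserved when an outcome of another agent is changed from $0$ to $1$.

Given $Y_{i,t}=y$, the outcomes of the other agents are uniform among the vectors with sum $y$. Changing a uniformly chosen $0$ to $1$ produces the corresponding law for $y+1$. Hence $h(y):=\PP(E\mid x,Y_{i,t}=y)$ is nondecreasing. Since $w$ changes sign at most once, from negative to positive, there is an $h_0\ge0$ with $(h(y)-h_0)w(y)\ge0$ for all $y$. By (A2),
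\[
\EE\big[(\vartheta-\tc)\one\{\zeta>t\}\mid x\big]=\sum_yh(y)g_z(y)w(y)\ge h_0\,\Gamma(z)\ge0 .
\]
Before the alarm rings, the agent knows only $x$ and that $\zeta>t$. Thus
\begin{equation}\label{eq:silent}
\EE[\vartheta\mid\mathcal F_{i,t}]\ge\tc\quad\text{on }\{\zeta>t\}.
\end{equation}
This also holds for $t=0$, because $\omega\ge0$.

On $\{\zeta=t\}$ we have $d_t>0$ by (A3). On this event the mean of $\vartheta$, given the seed and all outcomes up to round $t$, is below $\tc$. The event belongs to $\mathcal F_{i,t}$, so $\EE[\vartheta\mid\mathcal F_{i,t}]<\tc$ on it as well. A myopic agent therefore quits exactly at $\zeta$.

Now let the agents discount, and suppose that all agents except $i$ place trust until the alarm rings. Agent $i$ then faces a discounted optimal stopping problem with bounded gains, which does not depend on what the others do afterwards. Let $\tau$ be an optimal stopping time. Replacing it by $\max\{\tau,\zeta\}$ adds the rounds $t+1$ with $\tau\le t<\zeta$. These have nonnegative expected gain by \eqref{eq:silent}. So $\max\{\tau,\zeta\}$ is optimal too, and these choices form an equilibrium.
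\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact} (One protocol for all trustworthy institutions)}
\begin{proof}
Fix $t\le T$ and a record $x$ of agent $i$ with $s$ ones. Write $z_t^*(s)$ for her lowest reassuring level with $n=(N-1)t$. As she is myopic, $\EE[(\vartheta-\tc)\one\{\tau_i>t\}\mid x]\ge0$.

If $z<z_t^*(s)$, then $\Gamma(z)<0$ and $d(\lfloor z\rfloor)>0$ by Lemma~\ref{lem:level}. Lemma~\ref{lem:NP}, applied to $A=\{\tau_i>t\}$, now shows that $\PP_\theta(\tau_i>t\mid x)<\PP_\theta(Y+U\ge z)$. Letting $z\uparrow z_t^*(s)$ gives
\[
\PP_\theta(\tau_i\le t\mid x)\ge\PP_\theta\big(Y+U<z_t^*(s)\big),
\]
which is trivially true when $z_t^*(s)=0$. Averaging over $x$, we get
\[
\PP_\theta\big(Y_{i,t}+U_{i,t}<z_t^*(S_{i,t})\big)\le\PP_\theta(\tau_i\le T).
\]
The left-hand side is the same for all agents. A union bound over the $N$ agents and the $T$ rounds proves the first claim.

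For the second claim, consider an agent whose first $k$ outcomes are abuses. She has $\Gamma(0)=-\kappa$, where $\kappa:=(\tc k-\omega)/(\alpha+\beta+k)\in(0,1)$. The slopes of $\Gamma$ are at most $1$, so $z_k^*(0)\ge\kappa$. If all $Nk$ outcomes up to round $k$ are abuses and $U_{1,k}<\kappa$, the alarm has rung by round $k$. Hence $\PP_\theta(\zeta^*\le k)\ge\kappa(1-\theta)^{Nk}$.

Put $\varepsilon=\theta-\tc$, and choose $T\ge k$, independently of $N$, with $e^{-2T\varepsilon^2}\le(1-\theta)^k$. By Lemma~\ref{lem:obey} and \eqref{eq:tail},
\[
\PP_\theta(T<\zeta^*<\infty)\le\frac{(1-\theta)^{Nk}}{2\varepsilon^2}\le\frac{\PP_\theta(\zeta^*\le T)}{2\kappa\varepsilon^2}.
\]
The second claim now follows from the first, with $C(\theta)=T(1+1/(2\kappa\varepsilon^2))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (The limit of communication)}
Throughout, $N$ is sufficiently large in terms of $c,r,\alpha,\beta,\delta$. The final statement of the theorem follows from (a), (b) and Lemma~\ref{lem:obey}.

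\begin{proof}[Proof of part {\rm(a)}]
\emph{Step 1: an unlucky record.} Choose $\Delta$ and $t$ by
\[
\Delta=\sigma N^{-3/4},\quad t=N^2\quad\text{if }c\le r;\qquad
\Delta=2\tc-1,\quad t=\Big\lceil\frac{\sigma^2\sqrt N}{\gamma\Delta^2}\Big\rceil\quad\text{if }c>r .
\]
In both cases
\begin{equation}\label{eq:choice}
t\Delta^2=\frac{\sigma^2\sqrt N}{\gamma}+O(1),\qquad \frac{\sqrt N}{C}\le t\Delta\le t\le N^2,\qquad t\,\KL(\tc-\Delta)=\frac{\gamma\sqrt N}{2}+O(1).
\end{equation}
For $c\le r$ the last relation follows from \eqref{eq:types}. For $c>r$ it follows from the identity $\KL(1-\tc)=\Delta\log(c/r)=\gamma^2\Delta^2/(2\sigma^2)$.

Let $s=\lfloor t(\tc-\Delta)\rfloor$. A record with $s$ ones has own deficit $D=t\Delta+O(1)$. Since $\KL$ is Lipschitz on compact subsets of $(0,1)$, \eqref{eq:types} gives
\begin{equation}\label{eq:own}
\PP_{\tc}(S_{i,t}=s)\ge N^{-C}e^{-\gamma\sqrt N/2}.
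\end{equation}

\emph{Step 2: a level that does not reassure.} Fix $K\ge1$ with $\delta^K\le e^{-4}$, and put $J=\lceil K\log N\rceil$. Let $Y$ be the sum of all outcomes up to round $t+J$, except the first $t$ outcomes of agent $i$. The number of these is
\[
n=N(t+J)-t=Nt\big(1+O(N^{-1/2}\log N)\big).
\]
Let $y$ be the largest integer with $d(y)>1+\sigma^2n/(D-1)$, and put $m:=\tc n-y=d(y)-D$. By \eqref{eq:choice} we have $D=O(\sqrt N/\Delta)$, and so
\[
m=\frac{\sigma^2N}{\Delta}\big(1+O(N^{-1/2}\log N)\big),\qquad \frac{m^2}{n}=\sigma^2\gamma\sqrt N+O(\log N),\qquad\frac mn=O(N^{-1/2}).
\]
In particular $1\le y\le n$. By \eqref{eq:types},
\begin{equation}\label{eq:others}
\PP_{\tc}(Y<y)\ge\PP_{\tc}(Y=y-1)\ge N^{-C}e^{-\gamma\sqrt N/2}.
\end{equation}
Fix a record $x$ with $s$ ones, and write $p=\PP(Y\ge y\mid x)>0$. Lemma~\ref{lem:product}(a) gives $\Gamma(y)\le-p/(\nu+n)$. For every $u\ge\tc$, Chebyshev's inequality gives
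\[
\PP_u(Y\ge y)\ge\PP_{\tc}(Y\ge y)\ge1-\sigma^2n/m^2\ge\tfrac12 .
\]
Hence $\PP(\vartheta\ge\tc\mid x)\le2p$.

\emph{Step 3: participation forces quitting.} We claim that
\begin{equation}\label{eq:forced}
\PP_{\tc}(\tau_i\le t+J\mid x)\ge\PP_{\tc}(Y<y).
\end{equation}
Suppose not. For $0\le j\le J$, the event $\{\tau_i>t+j\}$ is determined by $x$, the $n$ further outcomes and the seed. Its conditional probability under $\PP_{\tc}$ is then at least $\PP_{\tc}(Y\ge y)$. Lemma~\ref{lem:NP} gives
\[
\EE\big[(\vartheta-\tc)\one\{\tau_i>t+j\}\mid x\big]\le-\frac{p}{\nu+n},\qquad0\le j\le J .
\]
For $j>J$ the same expectation is at most $\PP(\vartheta\ge\tc\mid x)\le2p$. Taking the expectation of \eqref{eq:part} given $x$ therefore yields
\[
0\le-\frac{p}{\nu+n}+\frac{2p\,\delta^{J+1}}{1-\delta}.
\]
This is false for large $N$, because $\nu+n\le2N^3$ and $\delta^J\le N^{-4}$. So \eqref{eq:forced} holds.

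\emph{Step 4: conclusion.} Sum \eqref{eq:forced} over the records with $s$ ones, and use \eqref{eq:own} and \eqref{eq:others}. This gives $\PP_{\tc}(\tau_i\le2N^2)\ge N^{-C}e^{-\gamma\sqrt N}$. The event in question depends only on the seed and on $2N^3$ outcomes. For $\theta\in[\tc,\tc+N^{-3}]$, every value of these outcomes has likelihood ratio, of $\PP_\theta$ to $\PP_{\tc}$, at least $((1-\theta)/(1-\tc))^{2N^3}\ge1/C$. Thus
\begin{equation}\label{eq:window}
\PP_\theta(\tau_i\le2N^2)\ge N^{-C}e^{-\gamma\sqrt N}\qquad\text{for all }\theta\in[\tc,\tc+N^{-3}].
\end{equation}
The prior density is bounded below near $\tc$, so integrating proves (a).
\end{proof}

\begin{proof}[Proof of part {\rm(b)}]
\emph{Step 1: one agent and one block of rounds.} Let $\theta\ge\tc$. We say that agent $i$ \emph{triggers} in round $t$ if $d_t>0$ and \eqref{eq:alarm} holds with $D_{i,t}^+$ in place of the maximum. Consider a block of rounds $t_0\le t\le t_1$ with $t_1\le(1+1/N)t_0$. We show that
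\begin{equation}\label{eq:block}
\PP_\theta(\text{agent $i$ triggers in the block})\le C\sqrt N\,e^{-\gamma\sqrt N}.
\end{equation}
Define the independent nonnegative variables
\[
\xi=\max_{0\le t\le t_1}\frac{\tc t-S_{i,t}}{\sqrt{t_1}},\qquad
\eta=\max_{0\le t\le t_1}\frac{\tc(N-1)t-Y_{i,t}}{\sqrt{Nt_1}}.
\]
Then $\xi$ has the law of $H_{t_1}$, and $\eta$ is stochastically dominated by $H_{Nt_1}$. Since $\omega\ge0$, throughout the block
\[
D_{i,t}^+\le\xi\sqrt{t_1},\qquad d_t\le\xi\sqrt{t_1}+\eta\sqrt{Nt_1}.
\]
Put $L=\frac34N^{1/4}$. By \eqref{eq:hoef}, $\PP_\theta(\max\{\xi,\eta\}>L)\le2e^{-\sqrt N}\le2e^{-\gamma\sqrt N}$.

Suppose now that $\xi,\eta\le L$ and that agent $i$ triggers in a round $t$ of the block. Then $d_t+1\le N^{3/4}\sqrt{t_0}$, so it is the first condition in \eqref{eq:alarm} that holds. The fraction in that condition is at most $(\alpha+\beta+2)/N$. Its left-hand side is therefore at most $(\xi\eta+C)\sqrt N\,t_1$. Its right-hand side is at least $\sigma^2(N-2)t_1$. Hence
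\begin{equation}\label{eq:prod}
\xi\eta\ge\sigma^2\sqrt N-C .
\end{equation}
Because $\eta\le L$ and $\xi\le\sqrt{t_1}$, this is possible only if $t_1\ge\sigma^4\sqrt N$, which we now assume.

For $0\le u\le L$ we then have $u/\sqrt{Nt_1}\le C/\sqrt N$ and $u^2\le\sqrt N$. So \eqref{eq:freed} gives $\PP_\theta(\eta\ge u)\le Ce^{-u^2/(2\sigma^2)}$. Together with \eqref{eq:hoef}, this shows that the independent variables
\[
E_1=\frac{\gamma^2\xi^2}{2\sigma^2},\qquad E_2=\frac{\min\{\eta,L\}^2}{2\sigma^2}
\]
both satisfy $\PP_\theta(E_l\ge v)\le Ce^{-v}$ for all real $v$. If $\eta\le L$ and \eqref{eq:prod} holds, then
\[
E_1+E_2\ge\gamma\xi\eta/\sigma^2\ge\gamma\sqrt N-C=:v_0 .
\]
Finally,
\[
\PP_\theta(E_1+E_2\ge v_0)\le\sum_{j=0}^{\lceil v_0\rceil}\PP_\theta(E_1\ge j)\,\PP_\theta(E_2\ge v_0-j-1)\le C\sqrt N\,e^{-\gamma\sqrt N},
\]
which proves \eqref{eq:block}.

\emph{Step 2: all agents and all rounds.} Let $T=\lceil e^{3\sqrt N}\rceil$. The rounds up to $T$ can be covered by at most $1+2N\log T\le CN^{3/2}$ blocks. A union bound over blocks and agents gives
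\[
\PP_\theta(\zeta\le T)\le CN^3e^{-\gamma\sqrt N}\qquad\text{for all }\theta\ge\tc .
\]
For $\theta\ge\tc+e^{-\sqrt N}$, \eqref{eq:tail} gives $\PP_\theta(T<\zeta<\infty)\le\exp(2\sqrt N-2e^{\sqrt N})\le e^{-\sqrt N}$. The remaining interval $[\tc,\tc+e^{-\sqrt N}]$ has prior mass at most $Ce^{-\sqrt N}$. Since $\gamma\le1$, the first bound of (b) follows.

\emph{Step 3: untrustworthy institutions.} Let $\theta=\tc-\Delta$ with $\Delta>0$. Take $N^{3/4}\ge\omega$ and $t\ge\max\{1,16/(\Delta^2\sqrt N)\}$. If $\zeta>t$, the second condition in \eqref{eq:alarm} fails in round $t$, so that
\[
\tc Nt-M_t<N^{3/4}\sqrt t+\omega\le2N^{3/4}\sqrt t\le\Delta Nt/2 .
\]
This means that $M_t-\theta Nt>\Delta Nt/2$, which has probability at most $e^{-Nt\Delta^2/2}$ by Hoeffding's inequality. Therefore
\[
\EE_\theta[\zeta]=1+\sum_{t\ge1}\PP_\theta(\zeta>t)\le1+\frac{16}{\Delta^2\sqrt N}+\frac{2}{\Delta^2N}\le1+\frac{18}{\Delta^2\sqrt N}.\qedhere
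\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:regret} (Threshold for bounded regret)}
\begin{proof}
Multiply \eqref{eq:window} by $(\theta-\tc)(T-2N^2)$ and integrate against the prior. This shows that every protocol has
\[
\Reg(T)\ge(T-2N^2)\,N^{-C}e^{-\gamma\sqrt N}.
\]
Under the product alarm $\tau_i=\zeta$. By Theorem~\ref{thm:main}(b) and the boundedness of the prior density,
\begin{align*}
\Reg(T)&\le CTN^3e^{-\gamma\sqrt N}+C\int_0^1\Delta\min\Big\{T,\,1+\frac{18}{\Delta^2\sqrt N}\Big\}\,{\rm d}\Delta\\
&\le CTN^3e^{-\gamma\sqrt N}+C\Big(1+\frac{\log T}{\sqrt N}\Big),
\end{align*}
where we split the integral at $\Delta=T^{-1/2}$. For $N=\lceil(\rho\log T)^2\rceil$ we have $N^{\pm C}e^{-\gamma\sqrt N}=T^{-\gamma\rho+o(1)}$ and $\log T/\sqrt N\le1/\rho$. Both claims follow.
\end{proof}

\end{document}
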